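# Which asymmetric regressions admit a within estimator?

Claude

*Autonomous unpublished manuscript*

## Abstract

The within transformation identifies the effect of the regressors on the conditional mean from two periods of panel data. We determine every other continuous location functional, subject to a mild monotonicity condition, for which a finite number of periods is enough. If the errors are serially independent and arbitrarily heteroscedastic, the slope is identified exactly when the functional is a divided difference of the cumulant generating function. For this two-parameter family two periods suffice, and we give a convex, root-$n$ consistent within estimator. We also obtain the complete list under arbitrary serial dependence and, for functionals defined by a loss, under replicated observations. No expectile other than the mean appears on any list, so no estimator of fixed-effects expectile regression can be consistent throughout the model in short panels. With $m$ replicated observations, bounded errors and bounded densities, the largest undetectable difference between two expectile slopes has exact order $m^{-2}$.

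## 1 Introduction

Fixed-effects (FE) models are used when unmeasured characteristics of an individual may be correlated with the regressors. For the conditional mean, demeaning removes those characteristics. The resulting estimator is consistent as the number $n$ of individuals grows, even with $m=2$ periods and heteroscedastic errors. It says nothing, however, about effects on the rest of the response distribution.

Quantile regression with fixed effects (Koenker, 2004) addresses such effects, but its theory and its bias corrections need long panels (Galvao, Gu and Volgushev, 2020; Arellano, Higgins and Weidner, 2026; Chiang and Wu, 2026). In short panels, quantile restrictions generally yield only bounds (Rosen, 2012; Khan and Tamer, 2026).

Barry, Oualkacha and Charpentier (2021) proposed using the expectiles of Newey and Powell (1987) instead. Since expectiles are weighted means, the individual effects can be concentrated out by a weighted within transformation. Their theory lets both $n$ and $m$ diverge, while their application has seven periods. The case $m=2$ shows that short panels raise a difficulty. Minimizing the asymmetric squared loss of two residuals over the individual effect leaves $\tau(1-\tau)(r_1-r_2)^2$, so their estimator is the ordinary within estimator at every level $\tau$.

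Could another transformation succeed for expectiles? If not, is there any asymmetric measure of location for which one does? We answer both questions. Our contributions are:

i. a classification of the location functionals whose slope is identified in a short panel, under serial independence and under arbitrary dependence;

ii. a classification of the additional losses that become usable when observations are replicated;

iii. a short-panel within estimator for each functional in (i), including a closed-form weighted least squares estimator for a family that characterizes the whole distribution;

iv. the exact order of the identification failure for expectiles under replication.

The closest earlier results concern binary choice. Chamberlain (2010) showed that, with two periods and bounded regressors, only the logistic link guarantees identification. Davezies, D'Haultfœuille and Mugnier (2023) found further links for longer panels. Our Lemma 1 adapts Chamberlain's convexity argument. Those papers, like the functional differencing of Bonhomme (2012), specify the error distribution, whereas we restrict only its location.

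Some ingredients are classical. The functionals in (i) are logarithms of the means of Gini (1938), which have axiomatic characterizations (Nagumo, 1930; Aczél and Daróczy, 1963). The subfamily that survives serial dependence corresponds to the multiplicative panel model of Chamberlain (1992) and Wooldridge (1999). The passage from level sets to a score comes from the theory of elicitation (Weber, 2006; Lambert, Pennock and Shoham, 2008). Contribution (iv) pairs moment matching with polynomial approximation, as in Lepski, Nemirovski and Spokoiny (1999). To our knowledge, the classifications themselves are new.

Section 2 presents the models and the estimator. Section 3 states the main results, Section 4 applies them to expectiles and quantiles, and Section 5 concludes. The proofs are in the **Supplementary material**.

## 2 Models and Methods

### 2.1 Location functionals and tilted means

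Let $T$ assign a real number to each compactly supported distribution $F$ on $\mathbb R$. A continuous function $\psi$ is a *score* for $T$ if, for all $F$ and $a$,

$$
\operatorname{sgn}p_F(a)=\operatorname{sgn}\{T(F)-a\},\qquad p_F(a)=\int\psi(u-a)\,dF(u). \tag{1}
$$

The derivative of a differentiable, strictly convex loss minimized at zero is a score for the minimizer of the expected loss. The $\tau$-expectile has the score

$$\psi_\tau(u)=(1-\tau)u+(2\tau-1)u_+ .$$

Write $K_F(s)=\log\int e^{su}dF(u)$. For real $\lambda,\nu$, define the *tilted mean*

$$
T_{\lambda,\nu}(F)=\frac{K_F(\lambda)-K_F(\nu)}{\lambda-\nu}\quad(\lambda\ne\nu),\qquad T_{\lambda,\lambda}(F)=K_F'(\lambda).
$$

Its score is

$$
\psi(u)=\frac{e^{\lambda u}-e^{\nu u}}{\lambda-\nu}\quad(\lambda\neq\nu),\qquad \psi(u)=ue^{\lambda u}\quad(\lambda=\nu). \tag{2}
$$

The mean is $T_{0,0}$, and $T_{\lambda,0}$ minimizes the linear-exponential loss. The functional $T_{\lambda,\lambda}=\mathbb E[Ye^{\lambda Y}]/\mathbb E[e^{\lambda Y}]$ is the Esscher premium (Bühlmann, 1980). Like an expectile, it is a weighted mean that increases with its level, and its values over all levels determine $F$.

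### 2.2 Fixed-effects model for panel data

Individuals are independent and identically distributed, and we omit their index when possible. Let

$$
y_j=x_j^\top\beta+\alpha+\varepsilon_j,\qquad T\{\mathcal L(\varepsilon_j\mid X,\eta)\}=0,\qquad j=1,\dots,m. \tag{3}
$$

Here $X=(x_1,\dots,x_m)^\top$ has a given distribution, $\eta$ collects the unobserved characteristics of the individual, and $\alpha$ is a function of $(X,\eta)$. The dependence of $\eta$ on $X$ is unrestricted. We consider three models.

* **Model D (dependent).** Nothing is assumed beyond (3).
* **Model I (independent).** The errors are independent given $(X,\eta)$.
* **Model R (replicated).** We have $m=2h$, with $x_j=0$ in the first $h$ periods and $x_j=1$ in the others. Given $\eta$, the errors are independent, and identically distributed within each half.

A *structure* consists of a slope and a distribution of the unobservables satisfying the model. The slope is *identified* if any two structures with the same distribution of $(y,X)$ have the same slope. Except in Theorem 4 and the quantile part of Corollary 2, we take $\alpha$ and the errors to be bounded. Failures of identification therefore owe nothing to heavy tails.

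### 2.3 A within estimator for tilted means

Let $T=T_{\lambda,\nu}$, and put $\kappa=(\lambda+\nu)/2$ and $\omega=(\lambda-\nu)/2$. Define $\ell(r)=\{\cosh(\omega r)-1\}/\omega^2$, with $\ell(r)=r^2/2$ if $\omega=0$. By (2),

$$
e^{\kappa(\varepsilon_j+\varepsilon_k)}\ell'(\varepsilon_j-\varepsilon_k)=\psi(\varepsilon_j)e^{\nu\varepsilon_k}-\psi(\varepsilon_k)e^{\nu\varepsilon_j}.
$$

In Model I the right side has mean zero given $(X,\eta)$. Multiplying by $e^{\kappa(2\alpha+(x_j+x_k)^\top\beta)}$ and averaging over $\eta$ gives

$$
\mathbb E\Big[e^{\kappa(y_j+y_k)}\,\ell'\big(y_j-y_k-(x_j-x_k)^\top\beta\big)\,\Big|\,X\Big]=0. \tag{4}
$$

Independence is not needed if $\nu=0$ or, by symmetry, if $\lambda=0$. We define $\widehat\beta$ as the minimizer of the convex function $\sum_i\Lambda_i(b)$, where

$$
\Lambda_i(b)=\sum_{j<k}e^{\kappa(y_{ij}+y_{ik})}\,\ell\big(y_{ij}-y_{ik}-(x_{ij}-x_{ik})^\top b\big).
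$$

For $\lambda=\nu$ the estimator has a closed form. Let $w_{ij}=e^{\lambda y_{ij}}$ and $w_{i+}=\sum_jw_{ij}$, and let a star denote deviation from the individual's $w$-weighted mean. Since $\sum_{j<k}w_{ij}w_{ik}(r_{ij}-r_{ik})^2=w_{i+}\sum_jw_{ij}r_{ij}^{*2}$,

$$
\widehat\beta=\Big(\sum_{i,j}w_{i+}w_{ij}\,x^*_{ij}x_{ij}^{*\top}\Big)^{-1}\sum_{i,j}w_{i+}w_{ij}\,x^*_{ij}y^*_{ij}. \tag{5}
$$

This is the weighted within transformation of Barry et al. (2021) with two changes: the weights are exponential, and each individual receives the extra factor $w_{i+}$.

As an example, suppose the responses are conditionally independent and Gaussian, with mean $x_j^\top b+a(\eta)$ and variance $x_j^\top\gamma+\sigma^2(\eta)$. Then (3) holds for every $T_{\lambda,\lambda}$, with slope $b+\lambda\gamma$. Varying $\lambda$ in (5) thus reveals the heteroscedasticity.

## 3 Identification and asymptotics

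### 3.1 Identification

Write $\delta_u$ for the point mass at $u$. We use the following assumptions.

**A1.** $T(\delta_0)=0$, and translating $F$ by $c$ adds $c$ to $T(F)$.

**A2.** $T$ is weakly continuous on the distributions supported in any fixed bounded interval.

**A3.** If $F$ is supported in $[u,v]$, then $T\{(1-s)F+s\delta_v\}$ is strictly increasing in $s\in[0,1]$ unless $F=\delta_v$, and $T\{(1-s)F+s\delta_u\}$ is strictly decreasing unless $F=\delta_u$.

**A4.** The regressors are bounded, $m\ge2$, and $\sum_{j<k}\mathbb E(x_j-x_k)(x_j-x_k)^\top$ is positive definite.

Conditions **A1**–**A3** hold for every functional with a score. Condition **A3** also holds for every functional that is strictly increasing in the stochastic order, so $T$ need not come from a loss.

**Theorem 1.** *Under **A1**–**A4**, the slope is identified in Model I if and only if $T=T_{\lambda,\nu}$ for some real $\lambda,\nu$.*

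*For any other $T$, every $\beta$ and all $\beta'$ sufficiently close to $\beta$, there are structures with slopes $\beta$ and $\beta'$ and the same distribution of $(y,X)$. In both structures, $\eta=\alpha$ is a scalar taking finitely many values.*

The list does not depend on $m$: either two periods suffice, or no finite number does.

The failure does not require the error law to depend on the period or on the regressors of other periods. Suppose $X$ takes finitely many values, each with distinct rows. The proof then allows disjoint supports of $\alpha$ for different values of $X$, which makes the law of $\varepsilon_j$ a function of $(x_j,\alpha)$ alone.

**Corollary 1.** *Under **A1**–**A4**, the mean is the only scale equivariant functional whose slope is identified in Model I.*

Serial dependence removes one of the two parameters.

**Theorem 2.** *Under **A1**–**A4**, the slope is identified in Model D if and only if $T=T_{\lambda,0}$ for some real $\lambda$.*

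Replication enlarges the list, and here the number of periods matters.

**Theorem 3.** *Suppose $T$ has a score $\psi$. The slope is identified in Model R for some finite $h$ if and only if*

$$
\psi(u)=e^{\nu u}\pi(u)\qquad\text{or}\qquad\psi(u)=e^{\nu u}\pi(e^{\lambda u}) \tag{6}
$$

*for a real polynomial $\pi$, a real $\nu$ and $\lambda>0$. In that case $h\ge2\deg\pi$ suffices. Otherwise, the second paragraph of Theorem 1 holds in Model R for every $h$.*

For example, the quartic loss gives an identified slope in Model R with twelve periods, but never in Model I. Likewise, the score $e^u+e^{\theta u}-2$, with $\theta>0$, gives an identified slope in Model R for some $h$ exactly when $\theta$ is rational.

### 3.2 Asymptotics for the within estimator

**Theorem 4.** *Let $T=T_{\lambda,\nu}$ in Model I, or in Model D if $\lambda\nu=0$. Assume **A4** and $\mathbb E\exp(c\|y\|_\infty)<\infty$ for some $c>2(|\lambda|+|\nu|)$. For fixed $m$, as $n\to\infty$,*

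$$
\sqrt n(\widehat\beta-\beta)\xrightarrow{d}\mathcal N(0,D_1^{-1}D_0D_1^{-1}),
$$

*where $D_1=\mathbb E\nabla^2\Lambda_i(\beta)$ and $D_0=\mathbb E[\nabla\Lambda_i(\beta)\nabla\Lambda_i(\beta)^\top]$. The sample analogues of $D_0$ and $D_1$ at $\widehat\beta$ are consistent.*

Inference thus requires neither a bias correction nor a density estimate.

## 4 Application to expectiles and quantiles

**Corollary 2.** *Consider Model I under **A4**, or Model R, with any number of periods. For the $\tau$-expectile with $\tau\ne1/2$, any two slopes belong to structures with the same distribution of $(y,X)$. The same holds for every $\tau$-quantile, $0<\tau<1$, with errors that are finite Gaussian mixtures.*

The difficulty noted in the introduction therefore lies in the expectile itself. No transformation, penalty or bias correction gives an estimator that is consistent throughout the model for fixed $m$.

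Corollary 2 lets the scale of the errors grow with the distance between the slopes. To measure the failure at a fixed scale, consider Model R for the $\tau$-expectile, with conditional error densities supported in $[-1,1]$ and bounded by $2$. Let $d_m$ be the supremum of $|\beta-\beta'|$ over pairs of such structures with the same distribution of $y$.

**Theorem 5.** *For $\tau\in(0,1)\setminus\{1/2\}$ there are positive constants $c_\tau,C_\tau$ such that, for every even $m$,*

$$
c_\tau m^{-2}\le d_m\le C_\tau m^{-2}.
$$

However many individuals are observed, every estimator has worst-case error at least of order $m^{-2}$ on this class. The distribution of the data does determine the slope to that order.

## 5 Conclusion

A short-panel within estimator exists for the tilted means and, in Model I, for no other location functional satisfying **A1**–**A3**. Estimator (5) provides what fixed-effects expectile regression was designed to provide: a weighted least squares description of the response distribution, free of the individual effects. Its drawbacks are that it needs exponential moments and that its level depends on the unit of measurement. Corollary 1 shows that the second drawback cannot be avoided.

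Our results describe what a location restriction delivers when the error laws are otherwise free. Additional assumptions can restore identification for other functionals. One example is the completeness conditions of Hu and Schennach (2008) and Arellano and Bonhomme (2016). We have not treated restrictions that link several expectile levels, or the order of $d_m$ without a density bound.

---

# Supplementary material: Proofs

## S1 Constructing equivalent structures

Let $U\subset\mathbb R$ be finite, with at least two points. Put $I=(\min U,\max U)$, and let $\Delta\subset\mathbb R^U$ be the simplex of distributions on $U$.

Divide the periods into $G$ groups of sizes $m_1,\dots,m_G$. In Model I the groups are single periods, and in Model R they are the two halves. Let $\mathcal S$ be the linear span of the tensors

$$
F_1^{\otimes m_1}\otimes\dots\otimes F_G^{\otimes m_G},\qquad F_g\in\mathbb R^U. \tag{7}
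$$

A linear functional on $\mathcal S$ is the same thing as a polynomial $P(F_1,\dots,F_G)$ that is homogeneous of degree $m_g$ in each $F_g$. We call such a polynomial a *form*.

For $t\in\mathbb R^G$, a *$t$-type of level $a\in I$* is a law (7) with $F_g\in\Delta$ and $T(F_g)=a+t_g\in I$ for all $g$. Let $V_t$ be the span of the $t$-types. A law is *full* if it is a finite mixture, with positive weights, of $0$-types that span $V_0$. Full laws exist because $V_0$ has finite dimension.

We say that *overlap* holds if, for some $U$ and all small $t$, a law $Q_t$ is both a finite mixture of $0$-types and a finite mixture of $t$-types. In each mixture we require distinct levels that do not depend on $t$, and weights and components that are continuous in $t$.

Overlap implies the second paragraph of Theorem 1. Set $t_g=x_j^\top(\beta'-\beta)$ for $j$ in group $g$, which is uniformly small because $X$ is bounded. Give $y-X\beta$ the conditional law $Q_t$. With $\alpha$ equal to the level, the first mixture is a structure with slope $\beta$ and the second is a structure with slope $\beta'$.

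**Lemma 1.** *Let $Q_t$ be signed measures of mass one, continuous in $t$, with $Q_0$ full. If $Q_t\in V_0\cap V_t$ and $\dim V_t\le\dim V_0$ for all small $t$, then overlap holds. In particular, it holds if $V_0=\mathcal S$.*

*Proof.* Let $F\in\Delta$ with $T(F)\in I$. By **A2** and **A3**, $T$ increases strictly and continuously along the broken line from $\delta_{\min U}$ through $F$ to $\delta_{\max U}$. For $b\in I$, let $F^{[b]}$ be the point of this line at which $T=b$. It is continuous in $b$.

Write $Q_0=\sum_{l=1}^L\pi_lP_l$ with $\pi_l>0$, where $P_l$ is a $0$-type of level $a_l$ and $P_1,\dots,P_r$ is a basis of $V_0$. Form $P_l(a',t)$ by replacing each factor $F$ in group $g$ of $P_l$ with $F^{[a_l'+t_g]}$. This is a $t$-type of level $a_l'$.

For $(a',t)$ near $(a,0)$, the first $r$ of these types remain linearly independent, so they form a basis of $V_t$. The coordinates of

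$$Q_t-\sum_l\pi_lP_l(a',t)\in V_t$$

in that basis are continuous and vanish at $(a,0)$. Hence $Q_t$ is a positive combination of the $P_l(a',t)$. The weights sum to one because $Q_t$ has mass one.

The same argument with $P_l(a',0)$ gives the mixture of $0$-types. The vector $a'$ may be any point of a neighborhood of $a$, so its coordinates can be taken distinct.

If $V_0=\mathcal S$, the linear independence above gives $V_t=\mathcal S$ for small $t$, and we may take $Q_t=Q_0$. ∎

**Lemma 2.** *In Model I, if overlap fails, then some continuous $\psi$ satisfies (1) for all finitely supported $F$.*

*Proof.* Take any finite $U$ containing $-1$ and $1$. If $\{F\in\Delta:T(F)=0\}$ spanned $\mathbb R^U$, its $m$-fold products would span $\mathcal S$ and overlap would hold. This set therefore lies in a hyperplane $\psi_U^\perp$, with $\psi_U\neq0$.

The sets $\Delta_\pm=\{F\in\Delta:\pm F\cdot\psi_U>0\}$ are convex and $T$ does not vanish on them, so $T$ has constant sign on each. Their union is dense in $\Delta$, and $T(\delta_{\pm1})=\pm1$. Both sets are thus nonempty, and the two signs differ. Every point of $\Delta\cap\psi_U^\perp$ is a limit from both sets, so $T$ vanishes there. After rescaling,

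$$\psi_U(1)=1,\qquad\operatorname{sgn}T(F)=\operatorname{sgn}(F\cdot\psi_U)\quad(F\in\Delta).$$

Clearly $\psi_U(0)=0$ if $0\in U$. For $u<0$, the value $\psi_U(u)$ is determined by the mixture of $\delta_u$ and $\delta_1$ at which $T=0$. For $u>0$, it is then determined by the corresponding mixture of $\delta_u$ and $\delta_{-1}$. The $\psi_U$ are therefore restrictions of a single function $\psi$, and **A1** gives (1).

For $c>0$, the number $\psi(u)+c$ has the sign of $T\{(\delta_u+c\delta_1)/(1+c)\}$, which is continuous in $u$. Hence $\{\psi>-c\}$ and $\{\psi<-c\}$ are open. Using $\delta_{-1}$ shows the same for $\{\psi>c\}$ and $\{\psi<c\}$. Thus $\psi$ is continuous. ∎

For the rest of this section, assume that a continuous $\psi$ satisfies (1) for finitely supported $F$. Put

$$v(a)=(\psi(u-a))_{u\in U},\qquad H_a=v(a)^\perp,$$

and write $p_F(a)=F\cdot v(a)$ for all $F\in\mathbb R^U$. For $a\in I$, the vector $v(a)$ has entries of both signs, so $H_a$ contains a strictly positive vector. The positive multiples of $\Delta\cap H_a$ therefore contain an open subset of $H_a$. Consequently,

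$$
\text{a form that vanishes on all }0\text{-types vanishes on }H_a\times\dots\times H_a\text{ for every }a\in I. \tag{8}
$$

Let $W$ be the span of the translates of $\psi$, and let $D=\dim W$. We use the theorem of Anselone and Korevaar (1964). If $D<\infty$, the complex span of $W$ has a basis

$$
u^ke^{\gamma u},\qquad\gamma\in\Gamma,\quad0\le k<n_\gamma, \tag{9}
$$

for a finite set $\Gamma\subset\mathbb C$. Since $\psi$ is real, $\Gamma$ is closed under conjugation.

**Lemma 3.** *In Model I or R, overlap holds if $D>m$.*

*Proof.* Choose $a_0,\dots,a_m$ such that the functions $\psi(\cdot-a_k)$ are linearly independent. Choose $U$ so that their restrictions $v(a_k)$ are independent and all $a_k$ lie in $I$. For each $g$, complete the variables $\xi_{gk}=F_g\cdot v(a_k)$ to a linear coordinate system for $F_g$.

Let $P$ be a form vanishing on $V_0$. By (8), for each $k$ it vanishes when $\xi_{1k}=\dots=\xi_{Gk}=0$. Every monomial of $P$ must therefore contain one of these variables for each of the $m+1$ values of $k$. As $P$ has total degree $m$, it is zero. Hence $V_0=\mathcal S$, and Lemma 1 applies. ∎

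When $D\le m$, nonzero forms can vanish on $V_0$, so there can be moment conditions free of the individual effect. The next lemma shows that in Model I they still fail to identify the slope if $D\ge3$.

**Lemma 4.** *In Model I, overlap holds if $3\le D<\infty$.*

*Proof.* Choose $U$ so that restriction to $U$ is injective on $W$. Translation is an automorphism of $W$, so there are invertible matrices $M_s$ with $M_sv(a)=v(a+s)$ for all $a$. Then $H_{a+s}=(M_s^\top)^{-1}H_a$.

The space $V_t$ is the sum of the spaces $\bigotimes_jH_{a+t_j}$ over those $a\in I$ for which all $a+t_j$ lie in $I$. It is therefore contained in the image of $V_0$ under $\bigotimes_j(M_{t_j}^\top)^{-1}$. This gives $\dim V_t\le\dim V_0$.

Fix $a\in I$ and a strictly positive $F\in\Delta\cap H_a$. The linear map $F'\mapsto p_{F'}$ has rank $D$ on $\mathbb R^U$, and hence rank at least two on $H_a$. Choose $F'\in H_a$ with $p_{F'}$ not proportional to $p_F$.

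By (1), $p_F$ has no zero in $(a,\max U)$. By (9), both functions are analytic, so $r=p_{F'}/p_F$ is continuous and nonconstant on that interval. Choose points $z_0,\dots,z_m$ there with distinct values $r(z_k)$. The Vandermonde matrix is invertible, so there are real $c_k$ with

$$
\sum_{k=0}^mc_kr(z_k)^l=0\quad(0\le l<m),\qquad\sum_{k=0}^mc_kr(z_k)^m=1.
$$

For small $t$ define

$$
R_t^a=\sum_{k=0}^mc_k\bigotimes_{j=1}^m\big\{r(z_k+t_j)F-F'\big\}.
$$

Every factor lies in $H_a$, so $R_t^a\in V_0$. By the definition of $r$, factor $j$ of term $k$ also lies in $H_{z_k+t_j}$, so $R_t^a\in V_t$. The choice of the $c_k$ gives $R_0^a=F^{\otimes m}$.

The law $F$ is a mixture, with positive weights, of all the vertices of $\Delta\cap H_a$, and these span $H_a$. Expanding the product shows that $F^{\otimes m}$ is a positive mixture of $0$-types spanning $H_a^{\otimes m}$.

Finally, choose $a_1,\dots,a_L\in I$ such that the spaces $H_{a_l}^{\otimes m}$ together span $V_0$. Let $Q_t$ be $\sum_lR_t^{a_l}$ divided by its total mass, which is close to $L$ for small $t$. Then $Q_0$ is full, and Lemma 1 applies. ∎

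## S2 Proofs of the main results

### Proof of Theorem 1

Let $T$ be a tilted mean. Since $\ell'$ is strictly increasing, (4) determines $(x_j-x_k)^\top\beta$ almost surely for every pair $j,k$. By **A4**, this determines $\beta$.

Conversely, suppose overlap fails. Lemmas 2–4 give a continuous $\psi$ with $D\le2$ and $\operatorname{sgn}\psi(u)=\operatorname{sgn}u$. By (9) and $\psi(0)=0$, the function $\psi$ is a multiple of either a score in (2) or $e^{\kappa u}\sin(\omega u)$ for some real $\kappa$ and $\omega\neq0$. The sign condition excludes the latter. Thus $T=T_{\lambda,\nu}$ on finitely supported laws, and by **A2** on all compactly supported laws.

Every other functional therefore has overlap, which proves the remaining assertions. ∎

### Proof of Corollary 1

For $c>0$ we have $T_{\lambda,\nu}\{\mathcal L(cY)\}=cT_{c\lambda,c\nu}\{\mathcal L(Y)\}$. Scale equivariance gives $T_{\lambda,\nu}=T_{c\lambda,c\nu}$, and the right side tends to the mean as $c\downarrow0$. ∎

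### Proof of Theorem 2

Sufficiency follows from (4) as above. Since Model D contains Model I, it remains to exclude $T_{\lambda,\nu}$ with $\lambda\nu\ne0$.

If $T(F)=0$, then (2) gives

$$p_F(a)=w(F)\psi(-a),\qquad w(F)=e^{K_F(\lambda)}=e^{K_F(\nu)}.$$

Fix a nondegenerate $F$ with $T(F)=0$. Then $w(F)\ne1$, since otherwise the strictly convex function $K_F$ would have the three zeros $0,\lambda,\nu$, counted with multiplicity.

Put $F_s=(1-s)\delta_0+sF$, so that $T(F_s)=0$, and let $g(s)=T(\tfrac12F_s+\tfrac12\delta_1)\in(0,1)$. By (1),

$$w(F_s)\,\psi(-g(s))+\psi(1-g(s))=0.$$

Since $w(F_s)$ is a nonconstant affine function of $s$, the continuous function $g$ is injective.

For small $t_j=x_j^\top(\beta'-\beta)$, choose $s_j$ with $g(s_j)=g(1/2)+t_j$. Give $y-X\beta$ the conditional law

$$\tfrac12\bigotimes_jF_{s_j}+\tfrac12\delta_1^{\otimes m}.$$

This is a structure with slope $\beta$ and $\alpha\in\{0,1\}$. It is also a structure with slope $\beta'$, constant $\eta=\alpha=g(1/2)$ and dependent errors. ∎

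### Proof of Theorem 3

*Necessity.* We show that (6) holds if overlap fails for some $h$. By Lemma 3, $D<\infty$. Choose $U$ so that restriction is injective on $W$. By Lemma 1 and (8), some nonzero form $P(F_1,F_2)$ vanishes on $H_a\times H_a$ for all $a\in I$.

Let $\mathcal X$ be the Zariski closure of $\{[v(a)]:a\in I\}$ in complex projective space. For $v\ne0$, the bilinear annihilator $v^\perp$ equals $\{Av:A^\top=-A\}$. The statement that $P$ vanishes on $v^\perp\times v^\perp$ is therefore a system of homogeneous polynomial equations in $v$, and it holds throughout $\mathcal X$.

If $\dim\mathcal X\ge2$, any two hyperplanes have a common point on $\mathcal X$ (Hartshorne, 1977, Theorem I.7.2). This would give $P=0$. Hence $\dim\mathcal X\le1$. The coordinates of $v(a)$ span $\{w(-a):w\in W\}$, so any two ratios of the functions (9) are algebraically dependent.

Distinct functions $u^ke^{\gamma u}$ are linearly independent. It follows that $u$ and $e^{\gamma u}$ are algebraically independent for $\gamma\ne0$, and so are $e^{\gamma u}$ and $e^{\gamma'u}$ when $\gamma,\gamma'$ are linearly independent over $\mathbb Q$. Two cases remain.

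* $\Gamma$ is a single point, necessarily real. This gives the first expression in (6).
* $\Gamma$ has at least two points, all $n_\gamma$ equal one, and $\Gamma$ lies in an arithmetic progression in $\mathbb C$.

In the second case, the line containing $\Gamma$ is invariant under conjugation, so it is the real axis or a vertical line $\operatorname{Re}\gamma=\kappa$. On a vertical line, all the numbers $\gamma-\bar\gamma$ are multiples of the common difference. Then $e^{-\kappa u}\psi(u)$ is periodic, which contradicts $\operatorname{sgn}\psi(u)=\operatorname{sgn}u$. Hence $\Gamma$ is real, giving the second expression in (6).

*Sufficiency.* In the second case of (6), we may assume $\pi(0)\ne0$ by absorbing powers of $e^{\lambda u}$ into $e^{\nu u}$. Let $d=\deg\pi$. We can write $p_F(a)=e^{-\nu a}q_F(z)$, where $z=a\in J=\mathbb R$ in the first case and $z=e^{-\lambda a}\in J=(0,\infty)$ in the second.

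The polynomial $q_F$ has degree exactly $d$, and its coefficients are integrals of known functions against $F$. By (1), it has exactly one zero in $J$, of odd multiplicity. In the second case $q_F(0)\ne0$.

Fix a candidate slope $b$. Given $\eta$, let $F_1$ be the law of $y_1$ and $F_2$ the law of $y_m-b$. Then $q_{F_1}$ and $q_{F_2}$ share their zero in $J$ if and only if $b=\beta$. Let $g$ be their monic greatest common divisor, and let $\varrho=\deg g$. Both depend on $\eta$.

We use the subresultants $S_0,\dots,S_{d-1}$ of the two polynomials (Brown and Traub, 1971), and set $S_d=q_{F_1}$. They have the following properties:

* $S_k$ has degree at most $k$, and its coefficients are polynomials of degree at most $d$ in the coefficients of each of $q_{F_1}$ and $q_{F_2}$;
* $S_k=0$ for $k<\varrho$;
* $S_\varrho$ is a nonzero constant multiple of $g$.

Let $s_k$ be the coefficient of $z^k$ in $S_k$. A product of at most $h$ integrals against $F_1$ and at most $h$ against $F_2$ is the conditional expectation of a known function of $y$, obtained by using a different period for each factor. For $h\ge2d$, the law of $y$ therefore determines $\mathbb E[s_k^2]$ and $\mathbb E[s_kS_k(0)]$. In particular it determines

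$$k_*=\min\{k:\mathbb E[s_k^2]>0\}=\operatorname{ess\,inf}\varrho.$$

In the first case, nonreal zeros of $g$ come in conjugate pairs, and a real zero has odd multiplicity. Thus $b=\beta$ if and only if $k_*$ is odd.

In the second case, $g(0)\neq0$, and $g(0)<0$ exactly when $g$ has an odd number of positive zeros, counted with multiplicity. This happens exactly when $b=\beta$. Moreover, $s_{k_*}S_{k_*}(0)$ equals $s_{k_*}^2g(0)$ on $\{\varrho=k_*\}$ and vanishes on $\{\varrho>k_*\}$. Thus $b=\beta$ if and only if $\mathbb E[s_{k_*}S_{k_*}(0)]<0$.

In both cases the law of $y$ determines whether $b=\beta$. ∎

### Proof of Theorem 4

Locally uniformly in $b$, the function $\Lambda_i$ and its first two derivatives are bounded by

$$C(1+\|y_i\|_\infty^2)\exp\{(|\lambda|+|\nu|)\|y_i\|_\infty\},$$

which is square integrable. Equation (4) gives $\mathbb E\nabla\Lambda_i(\beta)=0$. Since $\ell''\ge1$, **A4** makes $\mathbb E\nabla^2\Lambda_i(b)$ positive definite for all $b$. Hence $\beta$ is the unique minimizer of $\mathbb E\Lambda_i$, and convexity gives consistency (Newey and McFadden, 1994, Theorem 2.7).

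Expanding the first-order condition and applying the uniform law of large numbers to the Hessian yields

$$\sqrt n(\widehat\beta-\beta)=-D_1^{-1}n^{-1/2}\sum_i\nabla\Lambda_i(\beta)+o_p(1).$$

The central limit theorem gives the limit. The same envelope gives uniform laws of large numbers for both matrix estimators. ∎

### Proof of Corollary 2

For $\tau\ne1/2$, the score $\psi_\tau$ is not differentiable at zero. Its translates are therefore linearly independent, and Lemma 3 gives equivalent structures for all small $\beta'-\beta$. Multiplying $y-X\beta$ by a positive constant multiplies $\beta'-\beta$ by that constant, so every difference occurs.

For quantiles, let $Z\sim\mathcal N(-\Phi^{-1}(\tau),1)$, and let $T(F)$ be the $\tau$-quantile of $F*\mathcal L(Z)$. This functional has the bounded, strictly increasing score $\tau-\Phi\{\Phi^{-1}(\tau)-u\}$. A bounded combination of the functions (9) is almost periodic, so it cannot be strictly increasing. Hence $D=\infty$, and Lemma 3 applies. Add independent copies of $Z$ to the errors of both structures, and rescale as before. ∎

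### Proof of Theorem 5

Constants depend only on $\tau$. Put $\tau_*=\min(\tau,1-\tau)$. If $F$ has a density bounded by $2$, then

$$p_F'(a)=-\tau\{1-F(a)\}-(1-\tau)F(a)$$

takes values in $[-1,-\tau_*]$ and is Lipschitz with constant at most $2$.

*Lower bound.* For $|s|\le1/2$, let $F_s$ have density $1+s(2u-1)$ on $[0,1]$. Since $\psi_\tau(u-a)-\tau_*u$ is nondecreasing in $u$,

$$\partial_sp_{F_s}(a)=\int_0^1\psi_\tau(u-a)(2u-1)\,du\ge\tau_*/6.$$

Set $s_k=-1/2+k/(m+1)$ and $a_k=T(F_{s_k})$ for $0\le k\le m+1$. Then $a_{k+1}-a_k\ge\tau_*/\{6(m+1)\}$, and all $a_k$ lie in a fixed compact subset of $(0,1)$. For some $c>0$, the intervals $[a_k-2c/m,a_k+2c/m]$ are thus disjoint and contained in $(0,1)$.

Fix a smooth $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. For $0<b\le c/m$, put

$$
\phi(u)=-\frac1{2\tau-1}\sum_{k\text{ odd}}p_{F_{s_k}}(a_k+b)\,\chi\Big(\frac{m(u-a_k-b)}c\Big).
$$

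As $|p_{F_{s_k}}(a_k+b)|\le b$, we have $\|\phi''\|_\infty\le Cbm^2$. Take $b=c_\tau m^{-2}$, with $c_\tau\le c$ small enough that this bound is at most $1/2$.

Let $\widetilde F_s$ have density $1+s(2u-1)+\phi''(u)$ on $[0,1]$. This function integrates to one and takes values in $[0,2]$. Integration by parts gives

$$p_{\widetilde F_s}=p_{F_s}+(2\tau-1)\phi.$$

Hence $T(\widetilde F_{s_k})=a_k$ for even $k$, and $T(\widetilde F_{s_k})=a_k+b$ for odd $k$.

The law $P_s=F_s^{\otimes h}\otimes\widetilde F_s^{\otimes h}$ is a polynomial of degree at most $m$ in $s$. Its finite difference of order $m+1$ vanishes, so

$$
2^{-m}\sum_{k\text{ even}}\binom{m+1}kP_{s_k}=2^{-m}\sum_{k\text{ odd}}\binom{m+1}kP_{s_k}.
$$

With $\alpha=a_k$, the two sides are admissible structures with slopes $0$ and $b$. Thus $d_m\ge c_\tau m^{-2}$.

*Upper bound.* For $h=1$, use $|\mathbb E(y_2-y_1)-\beta|\le2$. For $h\ge2$, let $r$ be the largest odd integer with $4r-3\le h-1$, so that $r\ge h/9$. Since $r$ is odd,

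$$N(s)=\big[\sin\{r\arcsin(s/3)\}/s\big]^4$$

is an even polynomial of degree $4r-4$. It satisfies $N(s)\le s^{-4}$ on $(0,3]$ and $\int_0^3N\ge cr^3$. The odd polynomial $\Sigma(s)=\int_0^sN\big/\int_0^3N$ therefore has degree at most $h-1$, and

$$
|\Sigma(s)-\operatorname{sgn}s|\le C(1+h|s|)^{-3},\qquad|s|\le3. \tag{10}
$$

Write $\Sigma(s)=\sum_k\sigma_ks^k$. For the observations $Y_1,\dots,Y_h$ of one half, with conditional law $F$ given $\eta$, define

$$
\widehat\mu=Y_1+\frac12\int_{Y_1-2}^{Y_1+2}\sum_k\sigma_k\prod_{l=2}^{k+1}\psi_\tau(Y_l-a)\,da.
$$

Given $(\eta,Y_1)$, the integrand has mean $\Sigma(p_F(a))$. Because $|Y_1-T(F)|\le1$, replacing this mean with $\operatorname{sgn}p_F(a)$ would make the expression equal to $T(F)$. The substitution $s=p_F(a)$ then gives

$$
\mathbb E[\widehat\mu\mid\eta,Y_1]-T(F)=\frac12\int_{B}\{\Sigma(s)-\operatorname{sgn}s\}\,g(s)\,ds,
$$

where $g=1/|p_F'\circ p_F^{-1}|$ and $[-\tau_*,\tau_*]\subset B\subset[-3,3]$. The function $g$ is bounded and Lipschitz, with constants depending only on $\tau$.

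On $[-\tau_*,\tau_*]$, oddness lets us replace $g(s)$ with $g(s)-g(0)$. By (10), this part contributes at most $C\int|s|(1+h|s|)^{-3}ds\le Ch^{-2}$. The rest of $B$ contributes at most $Ch^{-3}$.

The difference between the values of $\mathbb E\widehat\mu$ for the second and first halves is determined by the law of $y$, and it lies within $Ch^{-2}$ of $\beta$. Hence $d_m\le C_\tau m^{-2}$. ∎
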